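\documentclass[10pt,aps,prx,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,booktabs,hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproblem}{S\arabic{problem}}

\begin{document}
\title{Optimal quantum rare event sampling beyond amplitude amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Risk analysis often calls for samples from the unlikely outcomes of a model when nobody knows which outcomes those are. Suppose that the outcomes of probability at most $\Delta$ have total mass $p$. The quantum algorithm of Guo \emph{et al.} filters these outcomes and amplifies the result, using $O((p\Delta)^{-1/2}\log(1/\epsilon))$ calls to a quantum sampler for precision $\epsilon$. Here we show that the costs of filtering and amplifying need not multiply. We prepare the same coherent rare-event state with $O(\Delta^{-1/2}p^{-1/4}+p^{-1/2}+\Delta^{-1/2}\log(1/\epsilon))$ expected calls. At constant error, we prove that this is optimal in $\Delta$ and $p$ jointly, up to a constant factor. For $p=\Theta(\Delta)$, where the earlier algorithm has the classical scaling $\Delta^{-1}$, the complexity is $\Theta(\Delta^{-3/4})$. We also show that the product $(p\Delta)^{-1/2}$ is unavoidable for $p\gg\Delta$ if the sampler entangles its output with a garbage register.
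\end{abstract}
\maketitle

\section{Introduction}
The outcomes that matter most in a stress test are often those that a model almost never produces. When they can be described in advance, amplitude amplification~\cite{BHMT} samples them quadratically faster than rejection sampling, as Gupta \emph{et al.} have worked out for stochastic processes~\cite{Gupta}. The task is harder when an outcome is of interest only because its own probability lies below a threshold $\Delta$. Each outcome must then be recognized as rare by querying the model.

Guo \emph{et al.}~\cite{Guo} posed this problem for a distribution given by a state-preparation unitary. They recognize rare outcomes with a coherent filter that costs about $\Delta^{-1/2}$ queries, and run it inside $p^{-1/2}$ rounds of amplitude amplification, where $p$ is the total rare mass. They also prove a lower bound of $\Omega(\Delta^{-1/2})$. This leaves a gap of $p^{-1/2}$, and the speedup of their algorithm over classical sampling disappears at $p=\Theta(\Delta)$.

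Here we close the gap. At constant error the query complexity is
\begin{equation}\label{eq:main}
\Theta\big(\cC(\Delta,p)\big),\qquad
\cC(\Delta,p):=\frac{1}{\Delta^{1/2}\,p^{1/4}}+\frac{1}{p^{1/2}},
\end{equation}
so neither of the earlier bounds is tight. Our algorithm first stores a weak imprint of the frequent outcomes in a quantum memory. The imprint then cancels those outcomes by interference, at constant query cost per step. The expensive filter is needed only at the end.

\section{Results}
\paragraph*{Rare event sampling.}
Let $P$ be a distribution on $N$ events, accessed through a unitary with $U_P\ket0=\sum_i\sqrt{P(i)}\ket i$. As in Ref.~\cite{Guo}, controlled and inverse calls are allowed. The rare set $\cR=\{i:P(i)\le\Delta\}$ has mass $p>0$. The goal is to sample from the conditional distribution $P_\cR$, or better, to prepare
\begin{equation}
\ket{P_\cR}=p^{-1/2}\sum_{i\in\cR}\sqrt{P(i)}\ket i .
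\end{equation}
Events with $\Delta<P(i)\le(1+\alpha)\Delta$, for a fixed $\alpha\in(0,1]$, are ambiguous and may be mistaken for rare ones. Their mass is written $\zeta p$, and an error of order $\zeta$ is tolerated. We assume $\zeta\le1$, since otherwise any output meets this tolerance.

\paragraph*{Baseline.}
Result 3 of Ref.~\cite{Guo} achieves error $O(\zeta+\epsilon)$ with $O((p\Delta)^{-1/2}\log(1/\epsilon))$ queries. One can instead list the frequent events, classically or by multidimensional amplitude estimation~\cite{vA}, and amplify the rest. This takes $\widetilde O(\Delta^{-1}+p^{-1/2})$ queries. We know of no better general bound.

\paragraph*{Quantum algorithm.}
Our main result improves on both methods throughout the range $\Delta^2\ll p\ll1$.

\begin{result}[Faster rare event sampling]\label{res:upper}
Given $U_P$ and the value of $p$ up to a factor of two, an expected number of
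\begin{equation}
O\!\left(\frac{1}{\Delta^{1/2}p^{1/4}}+\frac1{p^{1/2}}+\frac{1}{\Delta^{1/2}}\log\frac1\epsilon\right)
\end{equation}
queries suffices to prepare a state with fidelity at least $1-\zeta-\epsilon$ with $\ket{P_\cR}$. Measuring it gives a distribution within total variation distance $\zeta+\epsilon$ of $P_\cR$. If $p$ is unknown, $O(\cC(\Delta,p)\log(1/\epsilon))$ expected queries suffice.
\end{result}

The bounds do not depend on $N$. The algorithm, analyzed in Appendix~\ref{app:alg}, has three components.
\begin{enumerate}
\item \emph{Memory Hamiltonian.} Each event has a memory cell with a Hamiltonian of adjustable coupling strength. The cells of frequent events have states of negligible energy. A square root of the total Hamiltonian can be applied with two queries.
\item \emph{Cooling.} All cells are cooled in parallel until the total energy is proportional to $p$.
\item \emph{Extraction.} A quantum walk turns the cooled memory into a superposition of events. A decoder then disentangles the events from the memory and restores their amplitudes.
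\end{enumerate}

\paragraph*{Optimality.}
Both terms in Eq.~\eqref{eq:main} are necessary, with no logarithmic loss (Appendix~\ref{app:lower}).

\begin{result}[Joint lower bound]\label{res:lower}
For all sufficiently small $\Delta$ and $p$, sampling from $P_\cR$ within total variation distance $1/3$ requires $\Omega(\cC(\Delta,p))$ expected queries. This holds even if $\zeta=0$, $N=O(1/\Delta)$, and $p$ is known up to a factor of two.
\end{result}

The speedup uses the fact that $U_P$ outputs the event alone. In the weaker purified model~\cite{GL}, the sampler prepares $\sum_i\sqrt{P(i)}\ket i\ket{g_i}$ with unknown unit vectors $\ket{g_i}$. There the product scaling cannot be beaten.

\begin{result}[Samplers with garbage]\label{res:garbage}
If $p$ and $\Delta/p$ are sufficiently small, the same task with purified access requires $\Omega((p\Delta)^{-1/2})$ expected queries.
\end{result}

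\paragraph*{Application to heavy tails and stochastic processes.}
Guo \emph{et al.} estimate $p$ for power laws $P(k)\propto k^{-\gamma}$, and for stationary processes in terms of an entropy ratio $\mu<1$. Table~\ref{tab} inserts these estimates into Result~\ref{res:upper}. The exponent improves in each case. The first row is the regime of their classical lower bound $\Omega(1/\Delta)$, so a polynomial quantum advantage exists even when there is only one rare event.

\begin{table}[h]
\caption{Query upper bounds at constant $\epsilon$. We do not claim optimality within the two special families.}\label{tab}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
Setting & Rare mass $p$ & Ref.~\cite{Guo} & This work\\
\midrule
One rare event of probability $\Theta(\Delta)$ & $\Theta(\Delta)$ & $\Delta^{-1}$ & $\Delta^{-3/4}$\\
Power law, $\gamma>1$ & $\Theta(\Delta^{1-1/\gamma})$ & $\Delta^{-1+1/(2\gamma)}$ & $\Delta^{-3/4+1/(4\gamma)}$\\
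Stationary process & $\Omega(\Delta^{1-\mu})$ & $\Delta^{-1+\mu/2}$ & $\Delta^{-3/4+\mu/4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
Results~\ref{res:upper} and~\ref{res:lower} determine the query complexity of rare event sampling at constant error. There is a crossover at $p=\Delta^2$. Below it, ignorance of the rare set costs only a constant factor over ordinary amplitude amplification. Above it, the cost grows as the fourth root of $1/p$. Result~\ref{res:garbage} shows that removing garbage from a sampler can give a polynomial saving even when the desired output is classical.

These are statements about queries. Our algorithm needs a much larger workspace than that of Ref.~\cite{Guo}, and we make no claim about its gate count. It remains open whether Eq.~\eqref{eq:main} is attainable with few qubits. We have also not determined the optimal dependence on $\epsilon$ or on the constant $\alpha$.

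\section{Methods}
This section outlines the arguments. The appendices give the proofs.

\subsection{Cooling and extraction}
Cell $i$ carries an operator $L_i$ that is affine in $\sqrt{P(i)}$. Because of this, a single preparation of $\ket P$ supplies the coefficients for all cells in $L=\sum_i\ket i\otimes L_i$. The Hamiltonian is $H=L^\dagger L$, and the empty memory has energy $\lambda$, a parameter that we choose.

The cells of frequent events have spectral gap $\Omega(\Delta)$, so each round of cooling needs evolution time $1/\Delta$. At energy $E$, evolving for time $t$ costs about $t\sqrt E$ queries. The energy falls geometrically to $O(\lambda p)$, and the whole cooling stage costs about $\sqrt\lambda/\Delta$.

The cooled memory lies mostly on singular values of $L$ of size $O(\sqrt{\lambda p})$. A walk of about $1/\sqrt{\lambda p}$ steps therefore amplifies the action of $L$ by that factor. For rare $i$, the operator $\sqrt{\lambda P(i)}\,L_i^{-1}$ is bounded, and applying it leaves the rare-event state with constant probability. The total cost is about
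\begin{equation}
\frac{\sqrt\lambda}{\Delta}+\frac1{\sqrt{\lambda p}},
\end{equation}
which becomes $\cC(\Delta,p)$ for $\lambda\approx\min\{1,\Delta/\sqrt p\}$.

\subsection{Lower bounds}
We draw amplitudes independently from $\sqrt\Delta\cdot\{0,\delta,2,4,8,\dots\}$, with $\delta=\Theta(\sqrt p)$, and follow a divided difference of the algorithm's state with respect to one amplitude. This difference starts at zero and must be large at the end. Its growth is controlled by a chain of related differences, each bounded through the square root of the next. The geometric spacing of the amplitudes keeps the accumulated constants bounded however long the chain is. With garbage, a first difference is enough.

\appendix

\section{Notation and problem definition}
We treat the two-distribution sampling problem of Ref.~\cite{Guo}, where $P$ decides which events are rare and $Q$ supplies their weights. The main text is the case $Q=P$. Put $a_i=\sqrt{P(i)}$ and $b_i=\sqrt{Q(i)}$, so that $U_P\ket0=\ket P=\sum_ia_i\ket i$ and $U_Q\ket0=\ket Q=\sum_ib_i\ket i$. A \emph{query} is one controlled call to either unitary or its inverse. Calls to the two samplers are counted together.

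Let $0<\Delta\le1/4$. The \emph{rare}, \emph{ambiguous} and \emph{frequent} events are
\[
\cR=\{i:P(i)\le\Delta\},\quad
\cS=\{i:\Delta<P(i)\le(1+\alpha)\Delta\},\quad
\cF=\{i:P(i)>(1+\alpha)\Delta\}.
\]
Write $p=Q(\cR)$, $\zeta=Q(\cS)/p$ and $\bar p=Q(\cR\cup\cS)=(1+\zeta)p$. Let $Q_\cR$ be $Q$ conditioned on $\cR$, and let $\ket{Q_\cR}=p^{-1/2}\sum_{i\in\cR}b_i\ket i$. Implied constants depend only on $\alpha\in(0,1]$. Trace distance is half the trace norm.

\begin{problem}[Rare event sampling]\label{prob}
Given $U_P$, $U_Q$, $\Delta$ and $\epsilon\in(0,1/2)$, with the promise that $p>0$ and $\zeta\le1$, output a state $\varrho$ such that $\bra{Q_\cR}\varrho\ket{Q_\cR}\ge1-\zeta-\epsilon$ and the diagonal of $\varrho$ is within total variation distance $\zeta+\epsilon$ of $Q_\cR$.
\end{problem}

\section{Preliminaries on quantum linear algebra}
A possibly rectangular matrix $A$ has \emph{cost} $k$ if it is the top-left block of a unitary circuit with $k$ queries. Running the circuit and measuring its ancillas applies $A$ as a Kraus operator and reports whether this succeeded. Known contractions have cost zero. Adjoints and phase factors preserve cost, and costs add under products and convex combinations. The column $\ket P$ has cost one. So does $\diag(a_i)=(\sum_i\ket i\bra{i,i})(I\otimes\ket P)$, a form of the amplitude block encoding of Refs.~\cite{GMF,RR}. The same holds for $Q$.

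\begin{lemma}[Singular value transformation {\cite[Corollary 18]{GSLW}}]\label{lem:qsvt}
Let $A$ have cost $k$, and let $g$ be a real polynomial of degree at most $d$ with $|g|\le1$ on $[-1,1]$. If $g(x)=h(x^2)$ for a polynomial $h$, then $h(A^\dagger A)$ has cost $O(dk)$. If $g(x)=xh(x^2)$, then $Ah(A^\dagger A)$ has cost $O(dk)$.
\end{lemma}

The circuits for different $g$ differ only in their length and phase angles. A control register can therefore select among any number of such polynomials at the same cost $O(dk)$.

\begin{lemma}[Polynomial approximation {\cite[Lemma 29, Corollary 66]{GSLW}}]\label{lem:poly}
Let $0<s<s'\le\min\{2s,1\}$ and $\epsilon\in(0,1/2)$. The following real polynomials exist, each bounded by $1$ in absolute value on $[-1,1]$ and of degree $O(\log(1/\epsilon)/(s'-s))$.
\begin{enumerate}
\item[(a)] An even $f\ge0$ with $f\ge1-\epsilon$ on $[0,s]$ and $f\le\epsilon$ on $[s',1]$.
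\item[(b)] For each $k\ge0$, a polynomial $g_k$ with the parity of $k$ such that $|g_k(x)-(x/s')^k|\le\epsilon$ for $|x|\le s$. The degree bound is uniform in $k$.
\end{enumerate}
\end{lemma}

Part (a) is the square of the cited rectangle polynomial. The cited corollary states that a series $\sum_lc_lx^l$ with $\sum_l|c_l|(s')^l\le1$ is approximated within $\epsilon$ on $[-s,s]$ by a polynomial of the stated degree that is bounded by $1+\epsilon$ on $[-1,1]$. Part (b) follows by taking the real part of the right parity and rescaling.

We also need a simple form of low-energy Hamiltonian simulation. Sharper forms are in Refs.~\cite{LC,ZS}.

\begin{lemma}[Evolution at low energy]\label{lem:sim}
Let $A$ have cost $O(1)$, and let $t\ge0$, $E>0$ and $\eta\in(0,1)$. There is a channel using $O(1+t\sqrt E/\eta^3)$ queries that maps every state $\rho$ with $\tr(A^\dagger A\rho)\le E$ to within trace distance $\eta$ of $e^{-\mathrm itA^\dagger A}\rho\,e^{\mathrm itA^\dagger A}$.
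\end{lemma}
\begin{proof}
It suffices to achieve error $O(\eta)$. The function $w(x)=\exp(-\mathrm it\min\{x^2,E/\eta^2\})$ has Lipschitz constant $\Lambda=2t\sqrt E/\eta$. By Jackson's theorem~\cite{Rivlin}, a $\Lambda$-Lipschitz function on $[-1,1]$ is uniformly within $O(\Lambda/d)$ of a polynomial of degree $d$. After symmetrizing and rescaling, the real and imaginary parts of $w$ are thus within $\eta^2$ of even polynomials bounded by $1$, of degree $O(1+t\sqrt E/\eta^3)$.

Let $W$ be the unitary $w(\sqrt{A^\dagger A})$. Lemma~\ref{lem:qsvt} and a convex combination give a block $B$ with $\|B-W/2\|\le\eta^2$. Applying Lemma~\ref{lem:qsvt} to $B$ with $3x-4x^3$ gives the block $3B-4BB^\dagger B=W+O(\eta^2)$. Since $W$ is unitary, the output outside this block has norm $O(\eta)$. Finally, $W$ equals $e^{-\mathrm itA^\dagger A}$ on the eigenspaces of $A^\dagger A$ with eigenvalue at most $E/\eta^2$. By Markov's inequality, $\rho$ has weight at most $\eta^2$ on the others.
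\end{proof}

\section{Quantum algorithm for rare event sampling}\label{app:alg}

\begin{theorem}[Upper bound]\label{thm:upper}
Given $p_0$ with $p_0\le p\le2p_0$, Problem~\ref{prob} can be solved with
\[
O\big(\cC(\Delta,p)+\Delta^{-1/2}\log(1/\epsilon)\big)
\]
expected queries. If $Q=P$, it can be solved without $p_0$ using $O(\cC(\Delta,p)\log(1/\epsilon))$ expected queries.
\end{theorem}

We build the components first and prove the theorem in Appendix~\ref{app:proof}.

\subsection{Memory Hamiltonian}
Define
\[
\tau_k=\sqrt{(1+k\alpha/4)\Delta}\quad(0\le k\le4),\qquad
\tau=\tau_3,\qquad r=\tau_3/\tau_4,\qquad\nu=\tau_2/\tau_3 .
\]
The ratios $r,\nu<1$ depend only on $\alpha$. Rare events have $a_i\le\tau_0$ and frequent events have $a_i>\tau_4$. The algorithm uses a guess $u\in(0,1]$ for $\bar p$ and sets
\begin{equation}\label{eq:lambda}
\lambda=c\,\min\{1,\Delta/\sqrt u\},
\end{equation}
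where $c\in(0,1]$ is a constant fixed in Lemma~\ref{lem:cool}. Choose an integer $K$ with
\begin{equation}\label{eq:K}
r^{K-1}\le\min\{(1-r)/2,\ \lambda u\Delta/6\}.
\end{equation}
The value of $K$ does not affect the number of queries.

The memory has one cell for each event, with basis $\ket0,\dots,\ket K$. We call $\ket0$ the empty state. On a cell let $V=\proj0$, $\bar V=I-V$ and $S=\sum_{k<K}\ket k\bra{k+1}$. On cell $i$ define
\begin{equation}\label{eq:Li}
L_i=\sqrt\lambda\,b_iV+\tau\bar V-a_iS
=\Big(I-\frac{a_i}{\tau}S\Big)\big(\sqrt\lambda\,b_iV+\tau\bar V\big),
\qquad h_i=L_i^\dagger L_i .
\end{equation}
The factorization holds because $SV=0$. Let $\Pi$ project onto the memory basis states with at most $1/\tau^2$ nonempty cells, and put
\begin{equation}
L=\sum_i\ket i\otimes L_i\Pi,\qquad H=L^\dagger L=\Pi\Big(\sum_ih_i\Big)\Pi .
\end{equation}
Thus $L$ maps the memory to an event register together with the memory.

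The matrix $L/3$ has cost two. Indeed, with subscripts indicating cells,
\[
L=\sqrt\lambda\Big(\sum_i\proj i\otimes V_i\Big)(\ket Q\otimes\Pi)
+\tau\sum_i\ket i\otimes\bar V_i\Pi
-\Big(\sum_i\proj i\otimes S_i\Big)(\ket P\otimes\Pi).
\]
The outer terms have cost one. The middle term is a known contraction, since $\tau^2\Pi(\sum_i\bar V_i)\Pi\le I$.

For $i\in\cF$, let $\ket{\phi_i}$ be the normalization of
\begin{equation}\label{eq:phi}
a_i\ket0+\sqrt\lambda\,b_i\sum_{k=1}^K(\tau/a_i)^{k-1}\ket k .
\end{equation}
For the analysis only, set $L_i^\circ=L_i(I-\proj{\phi_i})$ and $h_i^\circ=(L_i^\circ)^\dagger L_i^\circ$. Then $h_i^\circ\ket{\phi_i}=0$.

\begin{lemma}[Cells of frequent events]\label{lem:cell}
We have $\sum_{i\in\cF}\|h_i-h_i^\circ\|\le\lambda u$. Moreover, for each $i\in\cF$:
\begin{enumerate}
\item[(a)] $h_i^\circ\ge\frac14(1-r)^2\Delta\,(I-\proj{\phi_i})$;
\item[(b)] $|\langle0|\phi_i\rangle|^2+|\langle1|\phi_i\rangle|^2\ge1-r^2$;
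\item[(c)] $\|h_i^\circ\|\,(1-|\langle0|\phi_i\rangle|^2)\le10\lambda b_i^2/(1-r^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
All components of $L_i\ket{\phi_i}$ cancel except the last. As $\tau/a_i\le r$, this gives $\|L_i-L_i^\circ\|=\tau|\langle K|\phi_i\rangle|\le\tau r^{K-1}$. Both operators have norm at most $3$, so $\|h_i-h_i^\circ\|\le6r^{K-1}\le\lambda u\Delta$. The first claim follows from $|\cF|\le1/\Delta$.

For (a), let $\xi\perp\phi_i$. Add a multiple of $\phi_i$ to obtain $\xi'$ with $\langle0|\xi'\rangle=0$. Then $\|\xi'\|\ge\|\xi\|$, $\|S\xi'\|=\|\xi'\|$ and $L_i\xi'=\tau\xi'-a_iS\xi'$. By Eq.~\eqref{eq:K},
\[
\|L_i^\circ\xi\|=\|L_i^\circ\xi'\|\ge(a_i-\tau-\tau r^{K-1})\|\xi'\|\ge\tfrac12(1-r)a_i\|\xi\|.
\]
For (b), Eq.~\eqref{eq:phi} shows that the weight of $\phi_i$ on levels $k\ge2$ is at most $r^2$ times its weight on levels $k\ge1$. For (c), combine
\[
\|h_i^\circ\|\le(\sqrt\lambda\,b_i+2a_i)^2\le2\lambda b_i^2+8a_i^2
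\quad\text{and}\quad
1-|\langle0|\phi_i\rangle|^2\le\min\Big\{1,\frac{\lambda b_i^2}{(1-r^2)a_i^2}\Big\}. \qedhere
\]
\end{proof}

\subsection{Cooling}
Let $C_1=2+10/(1-r^2)$.

\begin{lemma}[Cooling]\label{lem:cool}
There is a constant $0<c\le1/(4C_1)$, depending only on $\alpha$, and a procedure with $O(\Delta^{-1/2}u^{-1/4})$ queries that prepares a memory state $\tilde\rho$ with the following property. If $u\ge\bar p$, then $\tilde\rho$ is within trace distance $1/4$ of a state $\rho$ with $\Pi\rho\Pi=\rho$ and $\tr(H\rho)\le C_1\lambda u$.
\end{lemma}
\begin{proof}
The procedure and its query count depend only on known parameters, so we may assume $u\ge\bar p$. Let $\mathcal M$ be the subspace in which all cells outside $\cF$ are empty. It lies in the range of $\Pi$, because $|\cF|\le1/\tau^2$.

\emph{The ideal process.} Start with every cell empty. One round consists of the following steps.
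\begin{enumerate}
\item Attach a pointer qubit in state $\ket+$ to each cell. Let $n_i$ project pointer $i$ onto $\ket1$.
\item Draw $t$ uniformly from $[0,1/\Delta]$ and evolve for time $t$ under $H^\circ_{\rm ptr}=\sum_{i\in\cF}n_i\otimes h_i^\circ$.
\item Measure the pointers in the basis $\ket\pm$ and discard them. Replace each cell whose pointer gave $-$ by the state $\frac12(\proj0+\proj1)$.
\end{enumerate}
Let $\rho_j$ be the average state after $j$ rounds. It is supported on $\mathcal M$, since pointers outside $\cF$ always give $+$.

Fix $i\in\cF$, and let $q_j$ be the weight of cell $i$ outside $\ket{\phi_i}$ in $\rho_j$. For each $t$, a round is a product of channels on the cells, and the measurement on cell $i$ has Kraus operators $(I\pm e^{-\mathrm ith_i^\circ})/2$. On an eigenvector of $h_i^\circ$ with eigenvalue $x\Delta>0$, the outcome $-$ has average probability $\frac12(1-\frac{\sin x}{x})$. By Lemma~\ref{lem:cell}(a), this is at least a constant $s_0\in(0,1)$ depending only on $\alpha$. So the cell is replaced with probability at least $s_0q_j$.

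The unnormalized $+$ branch keeps the entire weight on $\ket{\phi_i}$. By Lemma~\ref{lem:cell}(b), a replaced cell has weight at least $(1-r^2)/2$ on $\ket{\phi_i}$. Hence
\[
q_{j+1}\le\kappa q_j,\qquad\kappa:=1-s_0(1-r^2)/2 .
\]
Lemma~\ref{lem:cell}(c) now gives $\tr(h_i^\circ\rho_j)\le\|h_i^\circ\|q_0\kappa^j\le10\lambda b_i^2\kappa^j/(1-r^2)$. An empty cell has energy $\bra0h_i\ket0=\lambda b_i^2$. Summing over all cells,
\begin{equation}\label{eq:energy}
\tr(H\rho_j)\le\frac{10\lambda\kappa^j}{1-r^2}+\lambda u+\lambda\bar p\le C_1\lambda\max\{\kappa^j,u\}.
\end{equation}
Let $J\ge0$ be the least integer with $\kappa^J\le u$, and take $\rho=\rho_J$. Note that $J=O(\log(2/u))$.

\emph{The actual process.} Let $L_{\rm ptr}=\sum_i\ket i\otimes n_i\otimes L_i\Pi$ and $H_{\rm ptr}=L_{\rm ptr}^\dagger L_{\rm ptr}$. Since $L_{\rm ptr}$ is $L$ followed by a known projector, $L_{\rm ptr}/3$ has cost two and $H_{\rm ptr}\le I\otimes H$. In round $j=0,\dots,J-1$, replace the evolution in step 2 by the channel of Lemma~\ref{lem:sim} with $A=L_{\rm ptr}/3$, time $9t$, and
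\[
E_j=C_1\lambda\kappa^j,\qquad\eta_j=\tfrac18(1-\kappa^{1/12})\kappa^{j/12}.
\]
Let $\tilde\rho$ be the final average state. The number of queries is
\[
\sum_{j<J}O\big(1+\Delta^{-1}\sqrt\lambda\,\kappa^{j/4}\big)=O(J+\sqrt\lambda/\Delta)=O(\Delta^{-1/2}u^{-1/4}).
\]

\emph{Comparison.} Channels contract trace distance, so it suffices to add up, over $j<J$, the distances between the actual and ideal rounds applied to the ideal state $\rho_j$. By Eq.~\eqref{eq:energy}, on this state the actual round implements $e^{-\mathrm itH_{\rm ptr}}$ with error at most $\eta_j$.

It remains to compare $H_{\rm ptr}$ with $H^\circ_{\rm ptr}$. Let $\mathcal M'$ be the tensor product of the pointer space with $\mathcal M$. It is invariant under $H^\circ_{\rm ptr}$. For a unit vector $\xi\in\mathcal M'$,
\[
(H_{\rm ptr}-H_{\rm ptr}^\circ)\xi=\Pi\Big[\sum_{i\in\cF}n_i\otimes(h_i-h_i^\circ)+\sum_{i\notin\cF}n_i\otimes h_i\Big]\xi .
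\]
For $i\notin\cF$ we have $a_i^2\le2\Delta$ and $h_i\ket0=\lambda b_i^2\ket0-\sqrt\lambda\,a_ib_i\ket1$. The $\ket1$ terms for different $i$ fill different cells, so they are orthogonal. Using $\lambda u\le c\Delta\sqrt u$,
\[
\|(H_{\rm ptr}-H_{\rm ptr}^\circ)\xi\|\le\lambda u+\lambda\bar p+\sqrt{2\Delta\lambda\bar p}\le4\sqrt c\,\Delta u^{1/4}.
\]
By Duhamel's formula and $t\le1/\Delta$, the two evolutions differ by at most $4\sqrt c\,u^{1/4}$ in norm on $\mathcal M'$. The total error is therefore at most $\frac18+4\sqrt c\,Ju^{1/4}$. The product $Ju^{1/4}$ is bounded in terms of $\kappa$, which does not depend on $c$. A small enough $c$ makes the error at most $1/4$.
\end{proof}

\subsection{Decoding}
Call a vector $\ket v=\sum_if_ib_i\ket i$ \emph{admissible} if $f_i=1$ on $\cR$, $f_i\in[0,1]$ on $\cS$, and $f_i=0$ on $\cF$. Then $p\le\|v\|^2\le\bar p$. The normalized vector has fidelity $p/\|v\|^2\ge1-\zeta$ with $\ket{Q_\cR}$. Its outcome distribution is at total variation distance $1-p/\|v\|^2\le\zeta$ from $Q_\cR$. So any state within trace distance $\epsilon$ of a mixture of normalized admissible vectors solves Problem~\ref{prob}.

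\begin{lemma}[Decoder]\label{lem:dec}
Suppose that $u\ge\bar p$ or $Q=P$. Let $\beta=(1-\nu)/2$ and $\epsilon'\in(0,1/2)$. There are an admissible $\ket v$ and a contraction $G$ such that
\begin{equation}\label{eq:GL}
GL=\beta\sqrt\lambda\,\ket v\otimes\Pi .
\end{equation}
There is also a matrix $\tilde G$ of cost $O(\Delta^{-1/2}\log(1/\epsilon'))$ with $\|\tilde G-G\|\le3\epsilon'$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:poly} with error $\epsilon'$. Take $f$ for $(s,s')=(\tau_0,\tau_1)$ and $g_k$ for $(s,s')=(\tau_1,\tau_2)$. Set $f_i=1$ if $a_i\le\tau_0$, $f_i=f(a_i)$ if $\tau_0<a_i\le\tau_1$, and $f_i=0$ otherwise. Let $G=\sum_i\proj i\otimes G_i$ and $\tilde G=\sum_i\proj i\otimes\tilde G_i$, where on cell $i$
\begin{align*}
G_i&=f_i\cdot\tfrac12\Big(V+\frac{\sqrt\lambda\,b_i}{\tau}\bar V\Big)\cdot(1-\nu)\sum_{k=0}^K\Big(\frac{a_i}\tau\Big)^kS^k,\\
\tilde G_i&=f(a_i)\cdot\tfrac12\Big(V+\nu\,g_1(\sqrt\lambda\,b_i)\bar V\Big)\cdot(1-\nu)\sum_{k=0}^K\nu^kg_k(a_i)S^k .
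\end{align*}
Since $S^{K+1}=0$, the sum in $G_i$ inverts the first factor in Eq.~\eqref{eq:Li}. Thus $G_iL_i=\beta\sqrt\lambda f_ib_iI$, which gives Eq.~\eqref{eq:GL}.

The three factors of $\tilde G$ are obtained by applying Lemma~\ref{lem:qsvt} to $\diag(a_i)$ or $\sqrt\lambda\diag(b_i)$, multiplying by known contractions, and combining with weights of sum at most one. The terms in the sum over $k$ share their queries, as noted after that lemma. This gives the stated cost.

If $a_i>\tau_1$, then $G_i=0$ and $\|\tilde G_i\|\le\epsilon'$. If $a_i\le\tau_1$, then also $\sqrt\lambda\,b_i\le\tau_1$. This is clear when $Q=P$, and otherwise follows from $\lambda b_i^2\le\lambda\bar p\le\lambda u\le\Delta$. In that case all the displayed factors are contractions, and corresponding factors differ by at most $\epsilon'$.
\end{proof}

Equation~\eqref{eq:GL} holds whatever state the memory is in. Imperfect cooling can therefore lower the success probability, but it cannot bias the output of $G$. This is why constant accuracy suffices in Lemma~\ref{lem:cool}.

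\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:proof}
Let $d$ be the largest odd integer not exceeding $(4C_1\lambda u)^{-1/2}$. Since $c\le1/(4C_1)$, we have $d\ge\frac13(4C_1\lambda u)^{-1/2}$. Define the polynomial $\chi$ by $x\chi(x^2)=T_d(x/3)$, where $T_d$ is the Chebyshev polynomial. A \emph{trial} with guess $u$ and precision $\epsilon'$ has four steps.
\begin{enumerate}
\item Prepare the memory state $\tilde\rho$ of Lemma~\ref{lem:cool}.
\item Apply $L\chi(H)$, using Lemma~\ref{lem:qsvt} with $A=L/3$ and $g=T_d$.
\item Apply $\tilde G$ from Lemma~\ref{lem:dec}.
\item If steps 2 and 3 both succeed, discard the memory and output the event register.
\end{enumerate}
By Eq.~\eqref{eq:lambda}, $d=O(\cC(\Delta,u))$. A trial thus makes $O(\cC(\Delta,u)+\Delta^{-1/2}\log(1/\epsilon'))$ queries.

\emph{Output of a trial.} Suppose that $u\ge\bar p$ or $Q=P$. The Kraus operator for success is within $3\epsilon'$ of the contraction
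\[
\Gamma=GL\chi(H)=\beta\sqrt\lambda\,\ket v\otimes\Pi\chi(H).
\]
Hence the unnormalized output is within $6\epsilon'$ in trace norm of a nonnegative multiple of $\proj v$ whose trace is $\tr(\Gamma\tilde\rho\Gamma^\dagger)$.

\emph{Success probability.} Suppose that $\bar p\le u\le4p$. The operators $\Pi$ and $H$ commute. Let $\mathcal W$ be the part of the range of $\Pi$ on which $H\le1/d^2$. By Markov's inequality, the state $\rho$ of Lemma~\ref{lem:cool} has weight at least $3/4$ on $\mathcal W$, so $\tilde\rho$ has weight at least $1/2$. For $0\le x\le1/d$,
\[
|T_d(x/3)|=\sin\big(d\arcsin(x/3)\big)\ge\frac2\pi\cdot\frac{dx}3\ge\frac{dx}5 .
\]
Thus $|\chi(H)|\ge d/5$ on $\mathcal W$, and
\[
\tr(\Gamma\tilde\rho\Gamma^\dagger)\ge\beta^2\lambda p\,\frac{d^2}{50}\ge\frac{\beta^2p}{1800\,C_1u}=\Omega(1).
\]
The trial therefore succeeds with constant probability once $\epsilon'$ is below a suitable constant.

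\emph{Known rare mass.} Take $u=\min\{1,4p_0\}$, which satisfies $\bar p\le u\le4p$ because $\zeta\le1$. Take $\epsilon'$ to be a small constant times $\epsilon$, and repeat the trial until it succeeds. The expected number of trials is $O(1)$, and the output is within trace distance $\epsilon$ of a normalized admissible vector.

\emph{Unknown rare mass, $Q=P$.} Proceed in stages $s=0,1,\dots$, stopping at the first success. Stage $s$ runs $m$ trials for each $u\in\{1,\frac12,\dots,2^{-s}\}$, with precision $c'\epsilon/(s+1)^3$. Here $m$ is a large constant and $c'$ is a small one. The errors of all possible trials sum to $O(mc'\epsilon)$. For small $c'$, the output is therefore within trace distance $\epsilon$ of a mixture of normalized admissible vectors.

Stage $s$ makes $O(\cC(\Delta,2^{-s})\log(1/\epsilon))$ queries, since $(s+1)\log(s+2)=O(2^{s/4})$. Let $s_*$ satisfy $\bar p\le2^{-s_*}<2\bar p$. Every stage $s\ge s_*$ includes this guess, so for large $m$ it succeeds with probability at least $1/2$. The cost bound grows by a factor between $2^{1/4}$ and $2^{1/2}$ per stage. The expected total is therefore $O(\cC(\Delta,p)\log(1/\epsilon))$. \qed

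\section{Lower bounds}\label{app:lower}
In this appendix $Q=P$. Call an input \emph{valid} if $\cS=\emptyset$ and $p_0\le p\le2p_0$. An algorithm \emph{finds a rare event} if, for every valid $P$ and every sampler for $P$, it outputs an $i$ with $0<P(i)\le\Delta$ with probability at least $2/3$. Sampling from $P_\cR$ within total variation distance $1/3$ does this. The hard inputs have events $0,1,\dots,M$, where $M=\lfloor1/(100\Delta)\rfloor$.

\subsection{Quantum samplers}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for all $\Delta,p_0\in(0,c_0]$, finding a rare event requires $\Omega(\cC(\Delta,p_0))$ expected queries on some valid input.
\end{theorem}

Put
\[
\theta=2^{-13},\qquad\delta=\sqrt{\frac{3p_0}{2\theta M\Delta}}=\Theta(\sqrt{p_0}),\qquad n=\lceil\log_2\log_2(1/\Delta)\rceil .
\]
For small $c_0$ we have $\delta\le1$. On $\mathcal Z=\{0,\delta,2,4,\dots,2^n\}$, define a distribution $\pi$ by $\pi(\delta)=\theta$ and $\pi(2^k)=8^{-k}$ for $1\le k\le n$. The remaining mass is $\pi(0)\ge1/2$. We use the convention $0^0=1$.

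\begin{lemma}[Divided-difference weights]\label{lem:weights}
There is $\sigma:\mathcal Z\to\mathbb R$ with $\sigma(\delta)=1$ and $\sum_w\sigma(w)w^j=0$ for $0\le j\le n$, such that
\[
\sum_{w\ne\delta}\frac{\sigma(w)^2}{\pi(w)}\le46^2 .
\]
The numbers $m_j=(\sum_w\sigma(w)^2w^{2j}/\pi(w))^{1/2}$ satisfy $m_0=O(1)$ and $m_j\le\delta A_j$ for all $j\ge1$, where $A_j=2^{6+(j+1)^2/2}$.
\end{lemma}
\begin{proof}
Take $\sigma(w)=\prod_{w'\ne\delta}(\delta-w')\big/\prod_{w'\ne w}(w-w')$, with products over $\mathcal Z$. Up to a common factor, these are the weights of the divided difference on $n+2$ nodes, which annihilates polynomials of degree at most $n$. We have $|\sigma(0)|=\prod_k(1-\delta2^{-k})\le1$. Since $\prod_{l\ge1}(1-2^{-l})>1/4$, for $1\le k\le n$,
\[
|\sigma(2^k)|=\frac\delta{2^k}\prod_{l\ne k}\frac{2^l-\delta}{|2^k-2^l|}
\le\frac\delta{2^k}\prod_{l\ne k}\frac1{|2^{k-l}-1|}\le16\,\delta\,2^{-k(k+1)/2}.
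\]
The nodes $2,\dots,2^n$ therefore contribute at most
\[
2^8\delta^2\,2^{(j+1)^2}\sum_k2^{-(k-j-1)^2}\le2^{10+(j+1)^2}\delta^2
\]
to $m_j^2$. The node $\delta$ contributes $2^{13}\delta^{2j}$. The node $0$ contributes at most $2$ when $j=0$, and nothing otherwise. The claimed bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Hard inputs.} Draw $z_1,\dots,z_M$ independently from $\pi$. Let $X_i=\ket i\bra0-\ket0\bra i$ and use the sampler $U(z)=\exp(\sqrt\Delta\sum_iz_iX_i)$. With $\omega=\sqrt\Delta\,\|z\|_2$,
\[
U(z)\ket0=\cos\omega\,\ket0+\frac{\sin\omega}{\omega}\sqrt\Delta\sum_iz_i\ket i .
\]
We have $\mathbb E\,\omega^2\le2M\Delta\le1/50$, so $\omega\le1/2$ with probability at least $0.92$. Then $(\sin\omega/\omega)^2\in[0.9,1]$. Event $0$ and the events with $z_i\ge2$ are frequent, and the events with $0<P(i)\le\Delta$ are exactly those with $z_i=\delta$. For small $c_0$, the number of the latter is within $10\%$ of $\theta M$ with probability at least $0.98$. By the choice of $\delta$, the input is valid with probability at least $0.9$.

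Suppose that an algorithm makes at most $\bar T$ expected queries on each valid input. Stop it after $T=\max\{1,\lceil12\bar T\rceil\}$ queries. By Markov's inequality,
\begin{equation}\label{eq:succ}
\Pr[\text{the output is some $i\ge1$ with $z_i=\delta$}]\ge0.9\,\big(\tfrac23-\tfrac1{12}\big)\ge\tfrac12 .
\end{equation}
It suffices to bound $T$ from below. Defer all measurements and regard each query as an evolution for unit time. The state $\Psi_t(z)$, for $t\in[0,T]$, undergoes input-independent unitaries at integer times. In between it satisfies
\[
\dot\Psi_t(z)=\sqrt\Delta\sum_iz_i\hat X_i\Psi_t(z),\qquad\hat X_i=Z\otimes X_i ,
\]
where the control observable $Z$ has eigenvalues $1,-1,0$ for a forward call, an inverse call and no call. Let $\Pi_i$ project the query register onto $\ket i$. Each $\hat X_i$ is anti-Hermitian, and
\begin{equation}\label{eq:X}
|\bra\xi\hat X_i\ket{\xi'}|\le\|\Pi_i\xi\|\,\|\xi'\|+\|\xi\|\,\|\Pi_i\xi'\| .
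\end{equation}

\emph{Progress measures.} Let $z^{i\to w}$ be $z$ with entry $i$ replaced by $w$. For a vector-valued function $F$ of $z$, define
\[
(D_{i,j}F)(z)=\sum_{w\in\mathcal Z}\sigma(w)w^jF(z^{i\to w}),\qquad
y_j(t)^2=\sum_{i=1}^M\mathbb E\|D_{i,j}\Psi_t\|^2 .
\]
The Cauchy--Schwarz inequality and independence give $\mathbb E\|D_{i,j}F\|^2\le m_j^2\,\mathbb E\|F\|^2$. Taking $F=\Psi_t$ and $F=\Pi_i\Psi_t$,
\begin{equation}\label{eq:CS}
y_j(t)\le m_j\sqrt M,\qquad\sum_i\mathbb E\|\Pi_iD_{i,j}\Psi_t\|^2\le m_j^2 .
\end{equation}
The initial state does not depend on $z$, so $y_j(0)=0$ for $j\le n$. Input-independent unitaries leave $y_j$ unchanged. During a query,
\[
\frac{d}{dt}D_{i,j}\Psi_t=\sqrt\Delta\sum_{l\ne i}z_l\hat X_l\,D_{i,j}\Psi_t+\sqrt\Delta\,\hat X_iD_{i,j+1}\Psi_t .
\]
The first term does not change the norm. Equations~\eqref{eq:X} and~\eqref{eq:CS} and the Cauchy--Schwarz inequality give
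\[
\frac d{dt}y_j^2\le2\sqrt\Delta\,(m_jy_{j+1}+m_{j+1}y_j).
\]
Let $Y_j=\max_ty_j(t)$ and $R=T\sqrt\Delta$. Integrating, and using $2Rm_{j+1}Y_j\le\frac12Y_j^2+2R^2m_{j+1}^2$, we obtain
\begin{equation}\label{eq:rec}
Y_j^2\le4Rm_jY_{j+1}+4R^2m_{j+1}^2\qquad(0\le j\le n).
\end{equation}

\emph{Solving the recursion.} Put $W_j=\max\{1,Y_j/(2R\delta)\}$. For $1\le j\le n$, Eq.~\eqref{eq:rec} and Lemma~\ref{lem:weights} give $W_j^2\le3A_{j+1}^2W_{j+1}$. Equation~\eqref{eq:CS} and $R\ge\sqrt\Delta$ give $W_{n+1}\le A_{n+1}/\Delta$. Hence
\[
\log W_1\le\sum_{j=1}^n2^{-j}\log(3A_{j+1}^2)+2^{-n}\log\frac{A_{n+1}}\Delta=O(1),
\]
because $\log A_j=O(j^2)$ and $2^n\ge\log_2(1/\Delta)$. Together with Eq.~\eqref{eq:CS}, this shows that $Y_1=O(\delta\min\{R,\Delta^{-1/2}\})$. The case $j=0$ of Eq.~\eqref{eq:rec} then gives
\begin{equation}\label{eq:Y0}
Y_0^2=O\big(\delta\min\{T^2\Delta,\,T\}+\delta^2T^2\Delta\big).
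\end{equation}

\emph{Final value.} Let $O_i$ project onto output $i$. For a family $(F_i)$ of functions of $z$, write $\|F_i\|_*=(\sum_i\mathbb E\|F_i\|^2)^{1/2}$. Equation~\eqref{eq:succ} says that $\theta\,\|O_i\Psi_T(z^{i\to\delta})\|_*^2\ge1/2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:weights},
\[
\Big\|\sum_{w\ne\delta}\sigma(w)O_i\Psi_T(z^{i\to w})\Big\|_*\le46\,\|O_i\Psi_T\|_*\le46 .
\]
Therefore $Y_0\ge\|O_iD_{i,0}\Psi_T\|_*\ge(2\theta)^{-1/2}-46=18$.

Since $\delta\le1$, Eq.~\eqref{eq:Y0} now yields both $\delta T^2\Delta=\Omega(1)$ and $\delta T+\delta^2T^2=\Omega(1)$. These give $T=\Omega(\Delta^{-1/2}p_0^{-1/4})$ and $T=\Omega(p_0^{-1/2})$, respectively.
\end{proof}

\subsection{Samplers with garbage}

\begin{theorem}[Lower bound for purified access]\label{thm:garbage}
There is an absolute constant $c_0>0$ such that, if $p_0\le c_0$ and $\Delta\le c_0p_0$, finding a rare event with purified access requires $\Omega((p_0\Delta)^{-1/2})$ expected queries on some valid input.
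\end{theorem}
\begin{proof}
Now put $\theta=3p_0/(2M\Delta)=\Theta(p_0)$, which is at most $1/16$ for small $c_0$. Independently for each $i$, let $z_i=0$ with probability $\theta$, and otherwise let $z_i$ be uniform in $\{1,\dots,M\}$. On the event and garbage registers, define
\[
X_{i,w}=\ket{i,w}\bra{0,0}-\ket{0,0}\bra{i,w},\qquad
X(z)=\sqrt\Delta\Big(\sum_{i=1}^MX_{i,0}+2\sum_{i:z_i\ne0}X_{i,z_i}\Big).
\]
The sampler $e^{X(z)}$ rotates $\ket{0,0}$ by an angle $\omega$ with $\omega^2\le5M\Delta\le1/20$. Event $i\ge1$ has probability $(\sin\omega/\omega)^2\Delta$ if $z_i=0$, and five times that otherwise. Since $\theta M\ge3/(2c_0)$ is large, the input is valid with probability at least $0.9$. As before, we obtain a $T$-query algorithm that outputs an $i$ with $z_i=0$ with probability at least $1/2$. We reuse $\Psi_t$, $\Pi_i$, $O_i$ and $\|\cdot\|_*$, and hats again denote controlled generators.

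Let $D_i\Psi_t(z)=\Psi_t(z^{i\to0})-\frac1M\sum_{w=1}^M\Psi_t(z^{i\to w})$. It vanishes at $t=0$. During a query,
\[
\frac d{dt}D_i\Psi_t=\hat X(z^{i\to0})D_i\Psi_t-2\sqrt\Delta\cdot\frac1M\sum_{w=1}^M\hat X_{i,w}\Psi_t(z^{i\to w}).
\]
The first term preserves the norm. In the average, the parts coming from $\ket{i,w}\bra{0,0}$ are orthogonal for different $w$. Their average has norm at most $M^{-1/2}$, and hence $*$-norm at most $1$. The parts coming from $\ket{0,0}\bra{i,w}$ have an average of squared norm at most $\frac1M\sum_w\|\Pi_i\Psi_t(z^{i\to w})\|^2$, and hence of $*$-norm at most $(1-\theta)^{-1/2}\le\sqrt2$. It follows that $\|D_i\Psi_T\|_*\le5T\sqrt\Delta$.

The success probability gives $\|O_i\Psi_T(z^{i\to0})\|_*\ge(2\theta)^{-1/2}$, while the average of $O_i\Psi_T(z^{i\to w})$ over $w\ge1$ has $*$-norm at most $\sqrt2$. So $5T\sqrt\Delta\ge(2\theta)^{-1/2}-\sqrt2=\Omega(p_0^{-1/2})$.
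\end{proof}

\section{Related works}
The problem, its error criterion and the rectangle filter in our decoder come from Guo \emph{et al.}~\cite{Guo}, whose algorithm builds on nonlinear amplitude transformation~\cite{GMF,RR}. When $Q\ne P$, their sampling routine calls $U_Q$ only $O(p^{-1/2})$ times. Theorem~\ref{thm:upper} improves the total number of calls, but not that separate count. The closest precedent we know for beating amplitude amplification on a nonlinear amplitude task is due to Bhateja, Esmaili and Mantri~\cite{BEM}. For Fourier sampling and Haar-random states, they square the amplitudes with $O(N^{1/3})$ queries, where amplification takes about $\sqrt N$, and prove a matching lower bound.

Paying to store partial information before a quantum walk is the idea of Ambainis's element distinctness algorithm~\cite{Amb}. Our balance of costs was suggested by Belovs's $k$-distinctness algorithm~\cite{Bel12}, whose exponent tends to $3/4$. The operator $L_i$ is the off-diagonal block of a Su--Schrieffer--Heeger chain~\cite{SSH} with a modified first bond, and $\phi_i$ is its edge mode. Weighted paths are also used to sharpen a threshold in the purifiers of Belovs, Jeffery and Yolcu~\cite{BJY}. Working with $L$ in place of $H$ is spectral gap amplification~\cite{SB,LC,ZS}. Cooling by local measurement and reset follows dissipative state preparation~\cite{VWC}.

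Our lower bounds refine the hybrid argument~\cite{BBBV}. Square-root recursions like Eq.~\eqref{eq:rec} occur in the multicollision bound of Liu and Zhandry~\cite{LZ}. They also occur, with higher-order differences of the algorithm's state, in the elementary proof by Ambainis, Kokainis and Vihrovs~\cite{AKV} of Belovs's $k$-distinctness lower bound~\cite{Bel26}. Weights that annihilate polynomials underlie moment matching, both classically~\cite{RRSS} and for quantum queries~\cite{KMSS}. Our choice of nodes is modeled on the classical indeterminate Stieltjes moment problems supported on a geometric progression. At $p=\Theta(\Delta)$, Theorem~\ref{thm:garbage} is an analogue of the linear lower bound for surjectivity of Beame and Machmouchi~\cite{BM}.

\begin{thebibliography}{99}
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. \textbf{305}, 53 (2002).
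\bibitem{Gupta} A. Gupta, J. Chen, C. Yang, M. Gu, C. Doglioni, J. Thompson, and T. J. Elliott, Spatiotemporal quantum advantages for rare-event sampling, arXiv:2610.03026.
\bibitem{Guo} N. Guo, P.-W. Huang, Q. Wang, J. Thompson, P. Rebentrost, M. Gu, and C. Yang, Quantum enhanced rare event discovery and sampling, arXiv:2606.06316.
\bibitem{vA} J. van Apeldoorn, Quantum probability oracles \& multidimensional amplitude estimation, in \emph{TQC} (2021).
\bibitem{GL} A. Gily\'en and T. Li, Distributional property testing in a quantum world, in \emph{ITCS} (2020).
\bibitem{GMF} N. Guo, K. Mitarai, and K. Fujii, Nonlinear transformation of complex amplitudes via quantum singular value transformation, Phys. Rev. Res. \textbf{6}, 043227 (2024).
\bibitem{RR} A. G. Rattew and P. Rebentrost, Non-linear transformations of quantum amplitudes: Exponential improvement, generalization, and applications, arXiv:2309.09839.
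\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, in \emph{STOC} (2019). Numbering follows arXiv:1806.01838.
\bibitem{LC} G. H. Low and I. L. Chuang, Hamiltonian simulation by uniform spectral amplification, arXiv:1707.05391.
\bibitem{ZS} A. Zlokapa and R. D. Somma, Hamiltonian simulation for low-energy states with optimal time dependence, arXiv:2404.03644.
\bibitem{Rivlin} T. J. Rivlin, \emph{An Introduction to the Approximation of Functions} (Dover, 1981), Chap.~1.
\bibitem{BEM} K. Bhateja, M. Esmaili, and A. Mantri, Tight query lower bounds for quantum sampling, with an application to certified randomness, arXiv:2610.06721.
\bibitem{Amb} A. Ambainis, Quantum walk algorithm for element distinctness, SIAM J. Comput. \textbf{37}, 210 (2007).
\bibitem{Bel12} A. Belovs, Learning-graph-based quantum algorithm for $k$-distinctness, in \emph{FOCS} (2012).
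\bibitem{SSH} W. P. Su, J. R. Schrieffer, and A. J. Heeger, Solitons in polyacetylene, Phys. Rev. Lett. \textbf{42}, 1698 (1979).
\bibitem{BJY} A. Belovs, S. Jeffery, and D. Yolcu, Taming quantum time complexity, Quantum \textbf{8}, 1444 (2024).
\bibitem{SB} R. D. Somma and S. Boixo, Spectral gap amplification, SIAM J. Comput. \textbf{42}, 593 (2013).
\bibitem{VWC} F. Verstraete, M. M. Wolf, and J. I. Cirac, Quantum computation and quantum-state engineering driven by dissipation, Nat. Phys. \textbf{5}, 633 (2009).
\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. \textbf{26}, 1510 (1997).
\bibitem{LZ} Q. Liu and M. Zhandry, On finding quantum multi-collisions, in \emph{EUROCRYPT} (2019).
\bibitem{AKV} A. Ambainis, M. Kokainis, and J. Vihrovs, Elementary proofs of quantum lower bounds for element distinctness, $k$-sum and $k$-distinctness, arXiv:2610.32693.
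\bibitem{Bel26} A. Belovs, Tight quantum lower bound for $k$-distinctness, arXiv:2604.05133.
\bibitem{RRSS} S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, Strong lower bounds for approximating distribution support size and the distinct elements problem, SIAM J. Comput. \textbf{39}, 813 (2009).
\bibitem{KMSS} C. Kayal, F. Magniez, S. Sen, and D. Szab\'o, Quantum query lower bounds from classical moment matching, arXiv:2611.05117.
\bibitem{BM} P. Beame and W. Machmouchi, The quantum query complexity of $\mathrm{AC}^0$, arXiv:1008.2422.
\end{thebibliography}
\end{document}
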